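# Strong Truthfulness Forces Interaction: Regret Minimization with Few Batches in High Dimensions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user with an unknown linear utility function wants a tuple with regret ratio at most $\epsilon$ from a database with $d$ attributes. If the system may display artificial tuples, one questionnaire of size $\mathrm{poly}(d/\epsilon)$, fixed in advance, is enough. We show that this fails for *strongly truthful* systems, which display only tuples of the database, and we study how many adaptive batches of questions they need. All answers are assumed to be error-free.

For $\epsilon=1/d$, the worst-case number of pairwise questions is $d^{\Theta(d)}$ with one batch and $d^{\Theta(\log d)}$ with two. No constant number of batches makes it polynomial: that takes $\Omega(\log\log d/\log\log\log d)$ batches, while $O(\log d)$ batches suffice on databases of any size.

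For users whose utility takes at most $d$ distinct values on the database, we determine the trade-off up to a constant factor in the number of batches. With $d^\lambda$ tuples per batch and $10\le\lambda\le\log d$, finding an exact favorite takes $\Theta(\log\log d/\log\lambda)$ batches.

**Keywords:** regret minimization; user interaction; adaptivity; polynomial method

## 1 INTRODUCTION

People choosing from a large catalog can seldom say how much weight they give to each attribute, but they can compare items. *Interactive regret minimization* [12] uses such comparisons to find a tuple whose utility is at least $1-\epsilon$ times the best. The original algorithm invents the tuples that it displays. Xie, Wong and Lall [17] argued that users should see only tuples that exist, and gave algorithms with this property, called *strong truthfulness*.

Consider a buyer who evaluates product samples sent by a supplier. One shipment can hold many samples, but the supplier must wait for the verdicts before planning the next. If samples can be made to any specification, one shipment of polynomial size reveals the buyer's weights accurately. If they must come from the catalog, the informative samples may depend on earlier verdicts.

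This paper therefore asks: *how many times must a strongly truthful system listen to the user before it can avoid displaying exponentially many tuples?* We call a set of questions asked together a *batch*. The existing worst-case analyses use $O(\log n)$ batches for $n$ tuples [2, 9, 18], and $\log n$ can be linear in $d$ even on Boolean data.

**Contributions.** Table 1 summarizes the results for arbitrary linear users.

- We prove that, for $\epsilon=1/d$, no constant number of polynomial-size batches suffices (Theorem 3.3). One such batch suffices with artificial tuples.
- We give a two-batch algorithm with batches of size $(d/\epsilon)^{O(\log(d/\epsilon))}$ (Theorem 5.5). At $\epsilon=1/d$, its exponent is optimal up to a constant factor.
- We show that $O(\log(d/\epsilon))$ batches of size $\mathrm{poly}(d/\epsilon)$ suffice (Theorem 5.6). For $\epsilon\ge1/\mathrm{poly}(d)$, this improves the worst-case dependence on $d$ exponentially.
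- For users with at most $B$ distinct utility values, we find an exact favorite with $O(\log\log(dB))$ batches of size $\mathrm{poly}(dB)$ (Theorem 4.4). For $B=d$, the number of batches is asymptotically optimal (Corollary 4.5).

| Tuples displayed | Batches | Batch size |
|---|---|---|
| artificial | $1$ | at most $d^3$ |
| true | $1$ | $d^{\Theta(d)}$ |
| true | $2$ | $d^{\Theta(\log d)}$ |
| true | fixed $r\ge3$ | $d^{\Omega((\log d)^{1/(r-1)})}$ |
| true | $O(\log d)$ | $d^{O(1)}$ |

*Table 1: Worst-case bounds for regret ratio $\epsilon=1/d$.*

**Organization.** Section 2 reviews earlier work. Section 3 gives the model and the lower bounds. Section 4 treats users with few utility values, and Section 5 treats arbitrary users. Section 6 concludes. The proofs are in Appendix A.

## 2 RELATED WORK

Regret minimization was introduced by Nanongkai et al. [13]. Its interactive version can be solved with $O(d\log(d/\epsilon))$ pairwise questions on artificial tuples, and needs $\Omega(d\log(1/\epsilon))$ questions [12]. The strongly truthful algorithms of [17] are asymptotically optimal for $d=2$, but their worst-case guarantee in higher dimensions is linear in $n$. Zheng and Chen [19] let the user sort the displayed tuples. Liao et al. [10] study high-dimensional data with questions that show only some of the attributes.

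The closest guarantees come from the inference technique of Kane et al. [9]. Zhang, Tatti and Gionis [18] adapt it to regret minimization and use $O(d\log^2(d/\epsilon)\log n)$ comparisons of true tuples. Cohen-Addad et al. [2] adapt it to linear optimization over set systems. These algorithms sort a sample and discard a constant fraction of the remaining tuples, which gives $O(\log n)$ batches. They ask fewer questions than ours do. Our aim is to reduce the number of batches.

For bounded integer weights, [2] also learns a subspace orthogonal to the utility vector from ties, one equation at a time. Section 4 uses this idea, and adds a way to obtain all the necessary equations in very few batches.

We use several standard tools: barycentric spanners [1], Forster's sign-rank bound [7], the Sauer–Shelah lemma [16], $\epsilon$-nets [8], polynomial designs [15] and round elimination [11]. Two other ideas influenced our upper bounds. One is controlling a large set through the Hilbert function of a small one [14], and the other is the method of multiplicities [6]. The one-batch lower bound follows a familiar pattern from active learning [5].

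## 3 PROBLEM DEFINITION

### 3.1 Terminologies

A database is a finite set $D\subseteq[0,1]^d$, with $d\ge2$, in which every attribute attains the value 1. The dimension is not treated as a constant. Logarithms are to base 2.

A *utility vector* is a vector $u\ge0$ whose entries sum to 1. The utility of a tuple $x$ is $u\cdot x$, and a tuple of maximum utility is a *favorite*. The maximum utility is at least $1/d$. The *regret ratio* of $x$ is
$$1-\frac{u\cdot x}{\max_{y\in D}u\cdot y}.$$

**Definition 3.1.** A user has *at most $B$ levels* if $u\cdot x$ takes at most $B$ distinct values on $D$.

For example, suppose that attributes and weights are integers of $O(\log d)$ bits before normalization. Then the user has $\mathrm{poly}(d)$ levels, although $D$ may be exponentially large.

### 3.2 Interactive Framework

In a batch of size $m$, the algorithm displays at most $m$ tuples and receives a ranking of them by non-increasing utility. Ties are ordered arbitrarily and are not reported. Each batch may depend on the earlier rankings. At the end, the algorithm returns a tuple of $D$. It is *strongly truthful* if every displayed tuple belongs to $D$.

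The user never has to answer more than a pairwise question. We can ask all $\binom m2$ pairs at once and order the tuples by their numbers of wins. Conversely, a ranking of $sQ$ tuples answers $Q$ questions of the form "pick your favorite among these $s$". Thus batch size and number of pairwise questions are polynomially related.

Our algorithms are deterministic. We count batches and tuples, and make no claim about running time. Our lower bounds hold for randomized algorithms that succeed with probability at least $2/3$ for every admissible user.

### 3.3 Lower Bounds

One batch of size $(d/\epsilon+1)^d$ suffices: display a tuple from each nonempty grid cell of side $\epsilon/d$. Exponential size is unavoidable.

**Theorem 3.2.** *For $d\ge4$ and $0<\epsilon<1/20$, there is a database on which every strongly truthful one-batch algorithm for regret ratio $\epsilon$ needs batch size at least $\frac16\lceil(20\epsilon)^{-1/2}\rceil^{(d-3)/6}$.*

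**Theorem 3.3.** *There is a constant $c_0$ such that the following holds for all sufficiently large $d$, all integers $r\ge2$ and all $\lambda\ge1$.*

*(a) Suppose that*
$$(c_0\lambda)^{r-2}(\lambda+\log\log d)\le(\log d)/c_0.\tag{1}$$
*Then there is a Boolean database on which no strongly truthful algorithm with $r$ batches of size $d^\lambda$ finds a favorite for all users with at most $d$ levels.*

*(b) Suppose that (1) holds with $\lambda r$ in place of $\lambda$. Then there is a Boolean database on which no such algorithm achieves regret ratio $1/d$. This holds even for users whose weights and utilities, before normalization, are integers below $d$.*

For fixed $r$, part (b) gives batch size $d^{\Omega((\log d)^{1/(r-1)})}$. For fixed $\lambda$, it gives $\Omega(\log\log d/\log\log\log d)$ batches.

The proof repeatedly hides one hard instance inside another. An *instance* $I$ consists of three things:

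- a finite set $X\subseteq\mathbb Z_{\ge0}^k$ whose tuples all have the same coordinate sum $h\ge1$, called the *mass*;
- a fixed order on $X$ for breaking ties;
- a distribution on nonnegative integer weight vectors.

For a given batch size $m$, let $\mathrm{win}_r(I)$ be the largest probability with which a strongly truthful $r$-batch algorithm returns a favorite.

**Lemma 3.4.** *Let $I$ have dimension $k$, mass $h$, utilities at most $\Lambda$, and at most $B$ levels per user. Let $t\ge2$ be an integer, let $h'=(t+1)h$, let $q\ge h'$ be prime, and let $Z=\binom{2k+t-1}{t-1}$. There is a Boolean instance $I'$ with dimension $2kh'q$, mass $h'$, at most $B+Z$ levels per user, and utilities below $2t^2Z^2h'(\Lambda+1)$, such that*
$$\mathrm{win}_{r+1}(I')\le\mathrm{win}_r(I)+m/q^t.$$

The new database contains $q^t$ copies of the old one, and the user wants a tuple from one secret copy. The other copies share so few attributes with it that suitable weights make their order independent of the old user. The first batch can reveal which copy matters, but it almost surely reveals nothing more.

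### 3.4 The Role of Truthfulness

The following elementary observation shows that the lower bounds on regret are caused by strong truthfulness.

**Lemma 3.5.** *One batch of $d\lceil d/\epsilon\rceil$ artificial tuples suffices for regret ratio $\epsilon$.*

## 4 USERS WITH FEW LEVELS

Assume that the user has at most $B$ levels, for a known $B\ge2$. Put $N=dB$ and $\ell=\lfloor\log N\rfloor+1$.

### 4.1 Learning Equations from a Ranking

We maintain a linear subspace $W$ that contains $u$. Two tuples are in the same *$W$-class* if every $w\in W$ gives them the same value. A long ranking consists mostly of ties, and we can identify most of them.

**Lemma 4.1.** *From a ranking of any set $S\subseteq D$, we can compute a subspace $W'\subseteq W$ such that $u\in W'$ and $S$ meets at most $N$ $W'$-classes.*

### 4.2 The Lift Algorithm

We need a set $S$ whose collapse into few classes constrains all of $D$. Let $P_k(W)$ be the space of functions on $D$ given by polynomials of degree at most $k$ in the linear functions $x\mapsto w\cdot x$, $w\in W$. Its dimension $H_W(k)$ is the *Hilbert function*.

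By linear algebra, there is a set $S\subseteq D$ of size $H_W(k)$ on which no nonzero member of $P_k(W)$ vanishes identically. We call it an *interpolation set*. Ranking it and applying Lemma 4.1 forces $H_{W'}(k)\le N$. The next lemma shows that we can then afford a much larger degree.

**Lemma 4.2.** *Suppose that $H_W(k)\le N$, and let $\lambda$ be a positive integer. Then:*

*(a) $H_W(\lambda k)\le N^\lambda$;*

*(b) if $k\ge\ell$, then $H_W(\lfloor k/\ell\rfloor^\lambda)\le N^{\lambda+1}$.*

**Example 4.3.** Let $D=\{0,1\}^d$, and let $W$ be spanned by $e$ coordinate vectors. Then $H_W(k)=\sum_{i\le k}\binom ei$, so $H_W(k)\le N$ implies $e\le kN^{1/k}$. While $k$ is small, multiplying it by $\lambda$ roughly takes the $\lambda$-th root of this bound on the number of relevant attributes.

**Algorithm 1: Lift**
```
1: W ← R^d, k ← 1
2: repeat
3:     if k < 4ℓ² then k ← λk else k ← ⌊k/ℓ⌋^λ
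4:     Display an interpolation set S for P_k(W)
5:     W ← the subspace W' of Lemma 4.1
6: until k ≥ N
7: return the top tuple of the last ranking
```

**Theorem 4.4.** *For every integer $\lambda\ge4$, Lift is strongly truthful and finds a favorite of every user with at most $B$ levels. It uses $O(1+\log\log(dB)/\log\lambda)$ batches of size at most $(dB)^{\lambda+1}$.*

**Corollary 4.5.** *For users with at most $d$ levels and batch size $d^\lambda$, where $10\le\lambda\le\log d$, the optimal worst-case number of batches for finding a favorite with true tuples is $\Theta(\log\log d/\log\lambda)$.*

**Remark.** Lift does not use nonnegativity, so it applies to the model of [2]. Linear optimization over any set system on $d$ elements, with polynomially bounded integer weights, takes $O(\log\log d)$ parallel rounds of polynomially many comparisons. By Theorem 3.3(b), this is optimal up to a factor $O(\log\log\log d)$.

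## 5 ARBITRARY USERS

A general user may have no ties, so a ranking gives only approximate equations. Their errors can grow by a large factor when we extrapolate from $S$ to $D$. We control this growth with high-order expansions and sign-rank.

Fix $0<\epsilon<1$, and put
$$\gamma=\frac{\epsilon}{2d},\qquad\eta=\frac{\gamma}{4d^2},\qquad\delta=\Big(\frac{\eta}{5d}\Big)^{16}.$$
Let $t$ be the least positive multiple of 16 such that
$$2^{t/8}\ge(8d^2/\delta)\,(1+t\log(2d)).\tag{2}$$
Then $t=O(\log(d/\epsilon))$.

Every compact set of vectors in a finite-dimensional space has a *barycentric spanner* [1]. This is a linearly independent subset that expresses every vector of the set with coefficients in $[-1,1]$.

### 5.1 Information Maintenance

As in [17], we maintain the set $\mathcal R$ of utility vectors consistent with all answers, allowing ties. Define
$$\mathrm{dist}(x,y)=\max_{w\in\mathcal R}|w\cdot(x-y)|.$$
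Let $\mathrm{cov}(P,\alpha)$ be the least number of parts of diameter at most $\alpha$ into which $P$ can be partitioned. Both quantities can only decrease as answers arrive.

**Lemma 5.1.** *After $P$ has been ranked, $\mathrm{cov}(P,\alpha)\le d/\alpha+1$ for every $\alpha>0$.*

A set that is too large for one batch can be covered gradually.

**Lemma 5.2.** *Let $P\subseteq D$ be nonempty, $0<\alpha\le1$ and $F\ge2$. With at most $1+\log_F|P|$ batches of true tuples, each of size $F\cdot\mathrm{poly}(d/\alpha)\cdot\log(2|P|)$, we can ensure that*
$$\mathrm{cov}(P,\alpha)\le(8d^2/\alpha)(1+\log_F|P|).$$

### 5.2 Point Selection

Map each tuple to the vector of its monomials of degree at most $t$. Let $S\subseteq D$ correspond to a barycentric spanner of these vectors. Then $|S|\le\binom{d+t}t\le(2d)^t$, and there are coefficients $a_{xy}\in[-1,1]$ such that
$$f(x)=\sum_{y\in S}a_{xy}f(y)\tag{3}$$
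for every $x\in D$ and every polynomial $f$ of degree at most $t$.

We say that $t$ pairs $(w_i,\theta_i)\in\mathcal R\times[0,1]$ are *shattered* if, for each $\sigma\in\{-1,1\}^t$, some $x_\sigma\in D$ satisfies $\sigma_i(w_i\cdot x_\sigma-\theta_i)\ge\eta$ for all $i$.

**Lemma 5.3.** *If $\mathrm{cov}(S,\delta)\le2^{t/8}$, then no $t$ pairs are shattered.*

A *candidate set* is a maximal subset $C\subseteq D$ whose pairwise distances exceed $\gamma$. By maximality, it contains a tuple whose utility is within $\gamma$ of the best.

**Lemma 5.4.** *If no $t$ pairs are shattered, then every candidate set has at most $2(3d^2/\gamma)^t$ tuples.*

### 5.3 Algorithm Summary and Analysis

**Algorithm 2: TwoBatch**
```
1: Display the set S of Section 5.2 and update R
2: C ← a candidate set
3: Display C
4: return the top tuple of C
```

**Theorem 5.5.** *For every database and every utility vector, TwoBatch is strongly truthful and achieves regret ratio at most $\epsilon$. Its two batches have size $(d/\epsilon)^{O(\log(d/\epsilon))}$.*

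Replacing each display by the procedure of Lemma 5.2 makes the batches polynomial.

**Theorem 5.6.** *There is a strongly truthful algorithm that achieves regret ratio at most $\epsilon$, for every database and every utility vector, with $O(\log(d/\epsilon))$ batches of size $(d/\epsilon)^{O(1)}$.*

## 6 CONCLUSION

With artificial tuples, regret minimization needs no adaptivity to ask only polynomially many questions. With true tuples and $\epsilon=1/d$, it needs an unbounded but slowly growing number of batches. We determined the exponents for one and two batches up to constant factors, and the order of the number of batches for users with at most $d$ levels.

For arbitrary users and polynomial-size batches, a gap remains between $\Omega(\log\log d/\log\log\log d)$ and $O(\log d)$. The exponents in our upper bounds are also large, so the algorithms are not meant for direct use with human users.

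## REFERENCES

[1] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

[2] V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142.

[3] T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, 2006.

[4] D. Cox, J. Little, and D. O'Shea. *Ideals, Varieties, and Algorithms*. Springer, 2015.

[5] S. Dasgupta. Analysis of a greedy active learning strategy. *NIPS*, 2004.

[6] Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *SIAM J. Comput.*, 2013.

[7] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

[8] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

[9] D. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

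[10] J. Liao, A. Lall, M. Ogihara, and R. Wong. High-dimensional regret minimization. arXiv:2512.24078.

[11] P. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.

[12] D. Nanongkai, A. Lall, A. Das Sarma, and K. Makino. Interactive regret minimization. *SIGMOD*, 2012.

[13] D. Nanongkai, A. Das Sarma, A. Lall, R. Lipton, and J. Xu. Regret-minimizing representative databases. *PVLDB*, 2010.

[14] Z. Nie and A. Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. *JCTA*, 2015.

[15] N. Nisan and A. Wigderson. Hardness vs randomness. *JCSS*, 1994.

[16] N. Sauer. On the density of families of sets. *JCTA*, 1972.

[17] M. Xie, R. C.-W. Wong, and A. Lall. Strongly truthful interactive regret minimization. *SIGMOD*, 2019.

[18] G. Zhang, N. Tatti, and A. Gionis. Finding favourite tuples on data streams with provably few comparisons. *KDD*, 2023.

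[19] J. Zheng and C. Chen. Sorting-based interactive regret minimization. *APWeb-WAIM*, 2020.

## A REMAINING PROOFS

We use the standard bound $\sum_{i\le\beta j}\binom ji\le2^{\mathsf H(\beta)j}$ for $\beta\le1/2$, where $\mathsf H$ is the binary entropy function [3].

### A.1 Proofs for Section 3

An instance of dimension at most $d$ becomes a database as follows. Delete attributes that are always zero. Scale the others to have maximum 1, compensating in the weights. Add constant attributes of weight zero, and normalize the weights. Rankings, numbers of levels and regret ratios are unchanged.

By averaging, $\mathrm{win}_r(I)<2/3$ rules out randomized algorithms, and it suffices to bound $\mathrm{win}_r(I)$ for deterministic ones.

**The base instance.** Let $j,b\ge1$ be integers and $Q=jb^2$. Let $\Gamma\subseteq\{0,\dots,b\}^j$ have pairwise squared Euclidean distances at least $\Delta$, for an integer $1\le\Delta\le Q$. The tuples are
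$$x_w=(w,\ Q-\|w\|_2^2,\ 0,\ \|w\|_2^2-\|w\|_1)\quad(w\in\Gamma),\qquad p=(\mathbf 0,0,1,Q-1).$$
They have dimension $j+3$ and mass $Q$.

Choose $v\in\Gamma$ and $\sigma\in\{-1,1\}$ uniformly and independently. Put $T=2(Q+\|v\|_2^2)$ and use the weights $(4v,2,T+\sigma\Delta,0)$. Then $x_w$ has utility $T-2\|v-w\|_2^2$, and $p$ has utility $T+\sigma\Delta$. All utilities are at most $5Q$.

The favorite is $p$ if $\sigma=1$ and $x_v$ otherwise, and every other tuple loses at least $\Delta$. The ranking of a set that omits $x_v$ does not depend on $\sigma$. Hence
$$\mathrm{win}_1\le1/2+m/|\Gamma|.\tag{4}$$

**Proof of Theorem 3.2.** Take $j=d-3$, $b=\lceil(20\epsilon)^{-1/2}\rceil-1\ge1$ and $\Delta=\lceil j/4\rceil$. Choose $\Gamma$ greedily with pairwise Hamming distances at least $\Delta$. Then
$$|\Gamma|\ge\left(\frac{b+1}{2^{\mathsf H(1/4)}\,b^{1/4}}\right)^j\ge(b+1)^{j/6}.$$
The last step holds because $(b+1)^{5/6}/b^{1/4}$ increases for $b\ge1$ and $\mathsf H(1/4)<5/6$.

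Every non-favorite has regret ratio at least $\Delta/(5Q)\ge1/(20b^2)>\epsilon$. By (4), success probability $2/3$ requires $m\ge|\Gamma|/6$. □

**Proof of Lemma 3.4.** *Tuples.* Use the $2k$ letters $(c,+)$ and $(c,-)$, for $1\le c\le k$. For each $y\in X$, fix a word $\omega(y)$ of length $h'$ with $y[c]$ copies of $(c,+)$ and $t\,y[c]$ copies of $(c,-)$.

Identify the $h'$ positions with distinct elements of $\mathbb F_q$. The new attributes are the triples (position, field element, letter). For each $y\in X$ and each polynomial $f$ over $\mathbb F_q$ of degree below $t$, the tuple $x_{f,y}$ has ones exactly at the $h'$ attributes $(i,f(i),\omega(y)_i)$. Break ties by a fixed order on $f$, and then by the order on $X$.

*A masking function.* Write a vector of letter counts as $z=(z^+,z^-)\in\mathbb Z_{\ge0}^{2k}$. Call it *short* if $\|z\|_1<t$. There are $Z$ short vectors. The map $z\mapsto tz^+-z^-$ is injective on them, since its residue modulo $t$ determines $z^-$.

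A uniformly random $a\in\{1,\dots,Z^2\}^k$ is orthogonal to a given nonzero vector with probability at most $Z^{-2}$. By a union bound over pairs, we can fix $a$ so that $a\cdot(tz^+-z^-)$ is also injective on short vectors. Put $G=t^2Z^2$ and
$$\mu(z)=G\|z\|_1+a\cdot(tz^+-z^-).$$
On short vectors, the second term lies in $[-(t-1)Z^2,\ t(t-1)Z^2]$, an interval shorter than $G$. Thus $\mu$ is injective on short vectors, and its values there are below $Gt$. In contrast, $\mu(y,ty)=Gh'>Gt$ for every $y\in X$.

*Users.* Draw an old weight vector $u$ and, independently, a uniformly random polynomial $g$ of degree below $t$. Assign the weights
$$\begin{aligned}(i,g(i),(c,+))&:\quad(\Lambda+1)(G+t\,a[c])+u[c],\\(i,g(i),(c,-))&:\quad(\Lambda+1)(G-a[c]),\end{aligned}$$
and give weight zero to all other attributes. These are nonnegative integers.

Let $z$ count the letters of $\omega(y)$ at the positions where $f$ and $g$ agree. The utility of $x_{f,y}$ is
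$$(\Lambda+1)\mu(z)+u\cdot z^+,\qquad\text{where }0\le u\cdot z^+\le u\cdot y\le\Lambda.$$
There are two cases.

- If $f=g$, the utility is $(\Lambda+1)Gh'+u\cdot y$. These tuples are ranked as in $I$ and have at most $B$ levels.
- If $f\ne g$, then $z$ is short, because distinct polynomials agree at fewer than $t$ positions. These tuples lie strictly below those of the first kind and have at most $Z$ levels. Two of them with different $z$ are ordered by $\mu$, and two with equal $z$ are tied. So their ranking does not depend on $u$.

All utilities are below $(\Lambda+1)(Gh'+1)\le2t^2Z^2h'(\Lambda+1)$.

*Removing a batch.* Consider a deterministic algorithm for $I'$ with $r+1$ batches. Its first batch contains a tuple with $f=g$ with probability at most $m/q^t$.

Fix any $g$ for which it does not. We can answer the first batch without knowing $u$. We can answer each later batch by asking the old user to rank those $y$ for which $x_{g,y}$ is displayed. A favorite in $I'$ has the form $x_{g,y}$, with $y$ a favorite in $I$. Hence the success probability given this $g$ is at most $\mathrm{win}_r(I)$. □

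**Proof of Theorem 3.3.** Let $L=\log d$. Put $\rho=1$ for part (a) and $\rho=r$ for part (b). Taking $c_0\ge2$, the hypothesis gives $r\le2+\log L$. Set
$$j=\lfloor L/(20\rho)\rfloor,\qquad M=12rd^\lambda,\qquad\tau=\lceil(\log M)/j\rceil.$$
For large $d$ we have $j\ge\max\{2,L/(40\rho)\}$ and $M\le d^{2\lambda}$. Hence $\tau\le81\lambda\rho$, and also $\tau j\ge L$.

We build instances $I_1,\dots,I_r$, where $I_i$ has dimension $k_i$ and mass $h_i$.

*The first two instances.* Let $I_1$ be the base instance with $b=2^\tau$, $\Gamma=\{0,\dots,b\}^j$ and $\Delta=1$. Then $|\Gamma|\ge M$, $k_1=j+3$ and $h_1=j4^\tau$.

Obtain $I_2$ from Lemma 3.4 with $t=j$ and a prime $q\in[h_2,2h_2]$, where $h_2=(j+1)h_1$. Here $q^t\ge M$ and $Z\le2^{2k_1+t}=2^{3j+6}$. The number $\kappa_2=\log(2k_2+1)$ satisfies
$$4\tau\le\kappa_2\le4\tau+O(\log L).$$
Define $\kappa_i=(5\tau)^{i-2}\kappa_2$. If $c_0$ is large enough, the hypothesis gives
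$$\kappa_r\le L/20.\tag{5}$$

*The remaining instances.* Suppose that $2\le i<r$ and $\log(2k_i+1)\le\kappa_i$. By (5), $\kappa_i\le L/(5\tau)\le j/5$. Apply Lemma 3.4 with $t=\lfloor j/\kappa_i\rfloor\ge5$ and a prime $q\in[2^{2\tau\kappa_i},2^{2\tau\kappa_i+1}]$. This is allowed, since
$$h_{i+1}\le(j+1)h_i\le k_i^2\le q.$$
Since $t\ge j/(2\kappa_i)$, we have $q^t\ge2^{\tau j}\ge M$. Also $Z\le(2k_i+1)^t\le2^j$. Finally,
$$2k_{i+1}+1\le8k_i^3\,2^{2\tau\kappa_i}+1\le2^{(3+2\tau)\kappa_i}\le2^{\kappa_{i+1}},$$
which continues the induction.

*Part (a).* By (5), $I_r$ has dimension at most $d^{1/20}$, and $h_1\le d^{1/20}$. Its users have at most $5h_1+1+r2^{3j+6}\le d$ levels. By (4) and Lemma 3.4,
$$\mathrm{win}_r(I_r)\le1/2+rd^\lambda/M=7/12.$$

*Part (b).* Every mass is at most $(j+1)^r4^\tau$. Multiplying the utility bounds of Lemma 3.4, the largest utility $\Lambda_r$ satisfies
$$\log(\Lambda_r+1)\le6rj+2r\tau+O(r^2\log L).$$
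Here $6rj\le0.3L$ and $2r\tau\le5^{r-2}\cdot4\tau\le\kappa_r\le L/20$. The last term is $o(L)$. So $\Lambda_r<d$ for large $d$, and the same bound holds for the weight of every attribute that occurs. Utilities are integers, so every non-favorite has regret ratio above $1/d$. □

**Proof of Lemma 3.5.** Let $J=\lceil d/\epsilon\rceil$, and let $e_i$ be the $i$-th unit vector. Display $(j/J)e_i$ for all $1\le j\le J$ and $1\le i\le d$. The top tuple lies on an axis $i^*$ of largest weight. Put $v=u/u[i^*]$.

Let $\hat v[i]$ be $1/J$ times the number of displayed tuples on axis $i^*$ that are ranked no higher than $e_i$. Then $0\le v[i]-\hat v[i]\le1/J$. A tuple of $D$ that maximizes $\hat v$ therefore loses at most $d/J\le\epsilon$ under $v$. The best utility under $v$ is at least 1. □

### A.2 Proofs for Section 4

**Proof of Lemma 4.1.** Let the ranking be $x_1,\dots,x_m$, and consider the family of gaps $g_i=x_i-x_{i+1}$. At most $B-1$ gaps have $u\cdot g_i\ne0$.

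Remove a maximal linearly independent subfamily $G_1$. From what remains, remove a maximal independent subfamily $G_2$, and continue up to $G_B$. These subfamilies may be empty. They are disjoint, and their spans decrease.

Some $G_i$ consists entirely of gaps orthogonal to $u$. So $V=\mathrm{span}(G_B)$ is orthogonal to $u$. Put $W'=W\cap V^\perp$.

Every gap outside $V$ belongs to one of $G_1,\dots,G_{B-1}$. These gaps cut the ranking into at most $d(B-1)+1\le N$ runs, and each run lies in one $W'$-class. □

**Proof of Lemma 4.2.** (a) The products of $\lambda$ members of a basis of $P_k(W)$ span $P_{\lambda k}(W)$.

(b) Take a basis of $W$ as variables, and fix a monomial order that compares total degrees first. Call a monomial *standard* if, as a function on $D$, it is not a linear combination of smaller monomials. The standard monomials of degree at most $e$ form a basis of $P_e(W)$. Divisors of standard monomials are standard, because a relation can be multiplied by any monomial [4].

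A standard monomial involves fewer than $\ell$ variables. Otherwise it would have $2^\ell>N$ squarefree divisors of degree at most $\ell\le k$.

Let $a$ be the exponent vector of a standard monomial of degree at most $\lfloor k/\ell\rfloor^\lambda$. Put $b_i=\lfloor a_i^{1/\lambda}\rfloor$. Then $b\le a$ coordinatewise, so $b$ is standard, and $\sum_ib_i\le\ell\lfloor k/\ell\rfloor\le k$. There are therefore at most $N$ choices for $b$.

The $\prod_i(b_i+1)$ divisors of $b$ are standard and have degree at most $k$, so this product is at most $N$. Since $a_i<(b_i+1)^\lambda$, each $b$ arises from at most $N^\lambda$ vectors $a$. □

**Proof of Theorem 4.4.** We show that $u\in W$ and $H_W(k)\le N$ hold before and after every iteration. Initially $H_W(1)\le d+1\le N$.

By Lemma 4.2, the set $S$ chosen for the new $k$ has at most $N^{\lambda+1}$ tuples. Restriction to $S$ is injective on $P_k(W)$, and hence on its subspace $P_k(W')$. Functions in this subspace are constant on $W'$-classes, and $S$ meets at most $N$ of those. Thus $H_{W'}(k)\le N$.

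At termination $k\ge N$. Any two distinct classes are separated by a member of $P_1(W)$ that is 1 on the first and 0 on the second. If there were $N+1$ classes, products of $N$ such functions would give $N+1$ independent members of $P_k(W)$, which is impossible. So there are at most $N$ classes, and the same products show that the indicator of each class lies in $P_k(W)$. No indicator vanishes identically on $S$. Hence $S$ meets every class, and its top tuple is a favorite.

While $k<4\ell^2$, each batch multiplies $k$ by $\lambda$. After that, $\lfloor k/\ell\rfloor\ge\sqrt k$, so each batch multiplies $\log k$ by at least $\lambda/2\ge\sqrt\lambda$. Each of these two stages takes $O(1+\log\ell/\log\lambda)$ batches. □

**Proof of Corollary 4.5.** For the upper bound, apply Theorem 4.4 with $B=d$ and parameter $\lfloor\lambda/2\rfloor-1\ge4$.

If $\lambda\le(\log d)^{1/4}$ and $d$ is large, then (1) holds for
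$$r=2+\left\lfloor\frac{\log\log d}{2\log(c_0\lambda)}\right\rfloor,$$
and Theorem 3.3(a) gives the lower bound. Otherwise the claimed bound is a constant, and at least one batch is necessary. □

### A.3 Proofs for Section 5

Let $v_1,\dots,v_e$, with $e\le d$, be a barycentric spanner of the current $\mathcal R$. Then
$$\max_i|v_i\cdot(x-y)|\le\mathrm{dist}(x,y)\le\sum_i|v_i\cdot(x-y)|.\tag{6}$$

**Proof of Lemma 5.1.** Put $\phi(x)=\sum_iv_i\cdot x\in[0,d]$. If $x$ is ranked above $y$, then every $v_i\cdot(x-y)$ is nonnegative. So (6) gives $\mathrm{dist}(x,y)\le\phi(x)-\phi(y)$. Partition $P$ by the value of $\lfloor\phi(x)/\alpha\rfloor$. □

**Proof of Lemma 5.2.** Put $\beta=1/\lceil6d/\alpha\rceil$ and $K=d/\beta+1\le8d^2/\alpha$.

A *test* consists of $K$ centers in $P$ and $d$ vectors $\hat v_i\in[0,1]^d$ whose entries are multiples of $\beta/d$. Repetitions are allowed. The test *accepts* $x$ if some center $c$ has $\max_i|\hat v_i\cdot(x-c)|\le2\beta$. There are at most $T=K^{d^2}|P|^K$ tests.

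Draw $\lfloor F\ln T\rfloor+1$ tuples of $P$ independently and uniformly. If a test rejects more than $|P|/F$ tuples, it accepts the whole sample with probability below $1/T$. So there is a set $P_0$ of at most this size that contains a rejected tuple of every such test. Display $P_0$.

By Lemma 5.1, $P_0$ splits into at most $K$ parts of diameter at most $\beta$. Form a test by choosing one center in each part and rounding the spanner of the new $\mathcal R$ to the grid. Rounding changes each $v_i\cdot(x-c)$ by at most $\beta$. So this test accepts all of $P_0$, and it therefore rejects at most $|P|/F$ tuples.

By (6), each accepted tuple is within distance $3d\beta$ of a center. The accepted tuples thus form at most $K$ parts of diameter at most $6d\beta\le\alpha$. Repeat on the rejected tuples. None remain after $1+\lfloor\log_F|P|\rfloor$ batches. □

**Proof of Lemma 5.3.** Suppose that the pairs $(w_i,\theta_i)$ are shattered by tuples $x_\sigma$. Put $\psi_i(x)=w_i\cdot x-\theta_i$, so that $|\psi_i|\le1$ on $D$. For $I\subseteq\{1,\dots,t\}$, put $f_I=\prod_{i\in I}\psi_i$.

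Consider the $2^t\times2^t$ matrix $E$ with entries $E[I,\sigma]=f_I(x_\sigma)$. Each entry has absolute value at least $\eta^t$ and sign $\prod_{i\in I}\sigma_i$. These signs form a Hadamard matrix. Forster's theorem [7] states that a real matrix with the sign pattern of a Hadamard matrix of order $M$ has rank at least $\sqrt M$. We construct a matrix with this sign pattern and rank below $2^{t/2}$.

Partition $S$ into at most $2^{t/8}$ parts of diameter at most $\delta$, and choose a center in each. For $y\in S$ with center $c$, put $\xi_i(y)=\psi_i(y)-\psi_i(c)$. Since $w_i\in\mathcal R$, we have $|\xi_i(y)|\le\delta$. Expand
$$f_I(y)=\sum_{J\subseteq I}\ \prod_{i\in I\setminus J}\psi_i(c)\ \prod_{i\in J}\xi_i(y).$$
Let $\tilde f_I(y)$ be the sum of the terms with $|J|<t/16$. Then
$$|f_I(y)-\tilde f_I(y)|\le2^t\delta^{t/16}=\Big(\frac{2\eta}{5d}\Big)^t.$$

Each pair $(c,J)$ contributes a matrix of rank at most one to $(\tilde f_I(y))_{I,y}$, namely
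$$\Big(\mathbf 1[J\subseteq I]\prod_{i\in I\setminus J}\psi_i(c)\Big)\cdot\Big(\mathbf 1[y\text{ has center }c]\prod_{i\in J}\xi_i(y)\Big).$$
Since $\mathsf H(1/16)<0.34$, the total rank is at most $2^{t/8}\,2^{0.34t}<2^{t/2}$.

Define $\tilde E[I,\sigma]=\sum_{y\in S}a_{x_\sigma y}\tilde f_I(y)$. The matrix $\tilde E$ obeys the same rank bound. By (3),
$$|E[I,\sigma]-\tilde E[I,\sigma]|\le(2d)^t\Big(\frac{2\eta}{5d}\Big)^t<\eta^t.$$
So $\tilde E$ has the sign pattern of $E$, which contradicts Forster's theorem. □

**Proof of Lemma 5.4.** Let $C$ be a candidate set and put $g=\gamma/d$. By (6), any two tuples of $C$ differ by more than $g$ under some $v_i$.

Take the grid $\zeta+g\mathbb Z$, with $\zeta$ uniform in $[0,g)$. Call $x$ *safe* if every $v_i\cdot x$ is at distance at least $\eta$ from this grid. A tuple is unsafe with probability at most $2d\eta/g=1/2$. Fix $\zeta$ so that at least half of $C$ is safe.

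For each safe tuple $x$, record the sign of $v_i\cdot x-\theta$ for every $i$ and every grid point $\theta\in[0,1]$. This gives a sign vector of length $M\le d(1/g+1)\le2d^2/\gamma$. Distinct safe tuples of $C$ give distinct vectors.

No $t$ coordinates show all $2^t$ sign patterns, since the corresponding pairs $(v_i,\theta)$ would be shattered. By the Sauer–Shelah lemma [16], such a family has at most $\sum_{i<t}\binom Mi\le(M+1)^t$ members. Hence $|C|\le2(3d^2/\gamma)^t$. □

**Proof of Theorem 5.5.** The first batch has at most $(2d)^t$ tuples. After it, Lemma 5.1 and (2) give $\mathrm{cov}(S,\delta)\le2^{t/8}$. By Lemmas 5.3 and 5.4, the second batch has at most $2(3d^2/\gamma)^t$ tuples. Both sizes are $(d/\epsilon)^{O(\log(d/\epsilon))}$.

The top tuple of $C$ loses at most $\gamma$ in utility. The best utility is at least $1/d$, so the regret ratio is at most $d\gamma\le\epsilon$. □

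**Proof of Theorem 5.6.** Let $F=d/\epsilon$. Apply Lemma 5.2 to $S$ with $\alpha=\delta$. By (2), this ensures $\mathrm{cov}(S,\delta)\le2^{t/8}$. Choose a candidate set $C$. By Lemmas 5.3 and 5.4, $|C|\le2(3d^2/\gamma)^t$.

Apply Lemma 5.2 to $C$ with $\alpha=\gamma$. Then display one tuple from each resulting part, and return the top one.

Both $\log_F|S|$ and $\log_F|C|$ are $O(t)=O(\log(d/\epsilon))$. This bounds the number of batches, and shows that every batch, including the last, has size $(d/\epsilon)^{O(1)}$. Passing to $C$ and then to the representatives loses at most $2\gamma=\epsilon/d$ in utility. The regret ratio is therefore at most $\epsilon$. □
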